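# The Lasserre relaxation near half the treewidth: error bounds, generic exactness and a matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a system of polynomial inequalities of degree at most $2v$ in $n$ binary variables, whose hypergraph has treewidth $t$. Wainwright and Jordan proved that its Lasserre relaxation is exact at order $t+v$. We prove an error bound that vanishes at this order and is already small just above order $t/2+v$. Let $\kappa$ bound the ratio between the largest magnitude and the smallest violation of each constraint. At order $v+t/2+O(\sqrt{t\log(n\kappa/\delta)})$, the relaxation decides feasibility and lies within distance $\delta$ of the integer hull. It also solves the integer program exactly for all but a fraction $\delta$ of the cost vectors in $[-1,1]^n$. For these purposes the order is asymptotically halved when $v=o(t)$ and $n\kappa/\delta=2^{o(t)}$. The second-order term is optimal: for large $t$ and $n\ge t^{C_0}$, the worst-case order needed to decide feasibility of a system of clauses, of unrestricted length, is $t/2+\Theta(\min\{t,\sqrt{t\log n}\})$. We do not claim that the relaxation equals the integer hull below order $t+v$.

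**Keywords:** Integer programming; Lasserre hierarchy; sums of squares; treewidth; junction trees; covering codes.

## 1 Introduction

Lift-and-project methods approximate the convex hull $P$ of a set of 0-1 vectors by a decreasing sequence of convex sets. The cost of these relaxations grows exponentially with their order, so it matters how early in the sequence one may stop. For sparse systems the standard answer is due to Wainwright and Jordan [18]. If the hypergraph of the constraints has treewidth $t$, then the Sherali-Adams relaxation equals $P$ at order $t+1$. The Lasserre relaxation [12] equals $P$ at order $t+v$, where $2v$ bounds the degrees. Related treewidth results appear in [4, 5].

The Lasserre bound in [18] is deduced from the Sherali-Adams bound, and so it gains nothing from semidefiniteness. For dense problems, semidefiniteness is known to save a factor of two:

- Fawzi, Saunderson and Parrilo [8] and Sakaue et al. [15] proved exactness at order about $n/2$ for unconstrained problems of fixed degree. Slot and Laurent [16] bounded the error at lower orders.
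- For one particular infeasible system, due to Laurent [13], Kurpisz [10] showed that the rank lies between $n/2$ and $n/2+O(\sqrt{n\log n})$.
- Some dependence on the constraints is unavoidable, since exponentially small coefficients can force rank $n$ [1, 11].

These bounds are stated in terms of $n$. The unconstrained results cannot simply be applied to each bag of a tree decomposition, because the functions that dynamic programming passes between bags may have full degree. To our knowledge, $t+v$ has remained the best general order in terms of treewidth, even for deciding feasibility.

In this paper we bound the error of the Lasserre relaxation by a binomial tail. The bound is zero at order $t+v$, which recovers the Lasserre bound of [18], and it decays at a Gaussian rate from order $t/2+v$ onward. Near a vertex of $P$ the error is proportional to the distance from that vertex. This yields exact solutions for most cost vectors. We then construct infeasible systems of clauses showing that an excess of order $\min\{t,\sqrt{t\log n}\}$ over $t/2$ is necessary once $n$ exceeds a fixed power of $t$. Thus the number of variables, which plays no role in [18], governs the gap between $t/2$ and $t$.

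Several tools are borrowed. The kernel in the upper bound is that of van Dam's oracle interrogation [17]; see [9] for the link between such algorithms and sums of squares, and [10, 16] for related uses of low-degree polynomials. The passage to random costs uses the isolation argument [2, 14]. The lower bound uses the induction principle and parity substitution from proof complexity [3, 6], and it adapts the translation argument for linear covering codes [7].

## 2 The Lasserre hierarchy

### 2.1 Notation and set-up

Let $g_1,\dots,g_m$ be multilinear polynomials in $x_1,\dots,x_n$, and put
$$F=\{x\in\{0,1\}^n \mid g_\ell(x)\ge0\text{ for all }\ell\},\qquad P=\operatorname{conv}F .$$
Set $v_\ell=\lceil\deg(g_\ell)/2\rceil$ and $v=\max\{1,v_1,\dots,v_m\}$. We identify polynomials with the functions that they define on the cube.

The *condition number* $\kappa$ is the least number $\kappa\ge1$ such that
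$$|g_\ell(x)|\le\kappa\,|g_\ell(x')|\quad\text{for all }\ell\text{ and all }x,x'\in\{0,1\}^n\text{ with }g_\ell(x')<0 .$$
If each $g_\ell$ has integer coefficients of $\ell_1$-norm at most $W\ge 1$, then $\kappa\le W$. A *clause* is the linear inequality stating that a sum of literals $x_i$ or $1-x_i$ is at least one.

We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and $p=\sum_S\hat p(S)\chi_S$ for the Fourier expansion. An unadorned $\mathbb E$ denotes the uniform average over a cube, and $d_a(x)$ is the Hamming distance from $x$ to $a$.

### 2.2 Moments and relaxations

We index the hierarchy as in [13, 18]. A *pseudo-expectation of order* $q\ge v-1$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q+2$ such that $\tilde{\mathbb E}[1]=1$ and
$$\tilde{\mathbb E}[p^2]\ge0\ \ (\deg p\le q+1),\qquad \tilde{\mathbb E}[g_\ell\,p^2]\ge0\ \ (\deg p\le q+1-v_\ell). \tag{1}$$
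The *Lasserre relaxation* $L_q$ is the set of first-moment vectors $(\tilde{\mathbb E}[x_i])_{i\le n}$ of these functionals. It satisfies $P\subseteq L_{q+1}\subseteq L_q\subseteq[0,1]^n$.

## 3 Tree decompositions and signed marginals

### 3.1 Treewidth of a polynomial system

The *scope* of $g_\ell$ is the set of variables on which it depends. A *tree decomposition* of the system is a tree whose nodes are nonempty sets of variables, called *bags*. Every variable and every scope must be contained in some bag, and the bags containing a given variable must form a subtree.

The system has *treewidth at most* $t$ if it has a decomposition whose bags have size at most $t+1$. This is the treewidth of the canonical hypergraph of [18]. After merging nested adjacent bags, we may assume that there are at most $n$ bags.

### 3.2 Approximate local to global consistency

The junction tree theorem glues consistent probability distributions on the bags into a global distribution. Near order $t/2$, a pseudo-expectation supplies only signed measures on the bags, so we need a stable version of this theorem.

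Call a family of signed measures $\mu_B$ on $\{0,1\}^B$ *consistent* if adjacent bags induce the same marginal on their intersection. Call $a\in\{0,1\}^B$ *bad* if $\mu_B(a)<0$, or if $a$ violates a constraint whose scope lies in $B$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $(\mu_B)$ be consistent, with $\sum_{a\text{ bad}}|\mu_B(a)|\le\beta$ for every bag. Then there is a nonnegative measure $\lambda$ on $F$, possibly zero, whose marginals satisfy $\|\mu_B-\lambda_B\|_1\le3n\beta$ for every bag.*

## 4 Exactness near half the treewidth

### 4.1 Statement of the results

For a system of treewidth at most $t$, where $1\le t\le n$, define
$$\varepsilon_q=2^{-t}\sum_{j>q-v}\binom tj,\qquad \Delta_q=12\,n(t+1)\,\kappa\,\varepsilon_q .$$
Then $\Delta_q=0$ for $q\ge t+v$. By Hoeffding's inequality, for $0<\delta\le1/2$ we have $\Delta_q\le\delta$ whenever
$$q\ \ge\ v+\frac t2+\sqrt{\frac t2\,\ln\frac{12n(t+1)\kappa}{\delta}} . \tag{2}$$

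**Theorem 1.** *Suppose that $\Delta:=\Delta_q\le1/2$. Then:*

*(a) Every point of $L_q$ is within $\ell_\infty$-distance $\Delta$ of a point of $P$. In particular, $L_q$ is empty if and only if $P$ is empty.*

*(b) Let $c\in\mathbb R^n$ and $x^*\in F$ satisfy $c\cdot(x-x^*)>2\Delta\|c\|_1$ for every other $x\in F$. Then $x^*$ is the unique minimizer of $c$ over $L_q$.*

*(c) Let $F\neq\emptyset$, and let $c_1,\dots,c_n\in[-1,1]$ be independent, with densities at most $\phi$. With probability at least $1-4\phi n^2\Delta$, the cost $c$ has a unique minimizer over $L_q$, and this point is an optimal solution in $F$.*

**Theorem 2.** *There are absolute constants $c_0,C_0,t_0>0$ with the following property. For all integers $t\ge t_0$ and $n\ge t^{C_0}$, there is a system of clauses in $n$ variables, of treewidth at most $t$, for which $P=\emptyset$ but $L_q\ne\emptyset$ at every order*
$$q\le \frac t2+c_0\min\{t,\sqrt{t\ln n}\}.$$

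**Remarks:**

(a) At $q=t+v$, Theorem 1(a) gives $L_q=P$, which is the Lasserre bound of [18].

(b) Suppose that $c$ and each $g_\ell$ have integer coefficients of $\ell_1$-norm at most $W$, and take $\delta=1/(3W)$ in (2). At this order, which is $v+t/2+O(\sqrt{t\log(2nW)})$, rounding up the value of the relaxation gives the integer optimum. If the optimal solution is unique, the relaxation returns it with no rounding.

(c) Clauses have $v=1$ and $\kappa\le t$. In the range of Theorem 2, the worst-case order for deciding their feasibility is therefore $t/2+\Theta(\min\{t,\sqrt{t\log n}\})$. The systems in Theorem 2 have long clauses, and the number of clauses is exponential in $t$.

(d) Theorem 2 also limits parts (b) and (c) of Theorem 1. Add a new variable $x_0$ to every clause, and impose $x_0+x_i\le1$ for every other variable. The treewidth grows by at most one, and $P$ becomes a single point with $x_0=1$. The measure constructed in Section 4.3, extended by $x_0=0$, still satisfies (1). Hence the relaxation is inexact for at least half of the costs in the cube $[-1,1]^{n+1}$.

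### 4.2 Proof of Theorem 1

Fix a pseudo-expectation of order $q$, with first moments $y$, and write $\varepsilon=\varepsilon_q$. Since $\Delta\le1/2$, we have $\varepsilon\le1/4$, which forces $q-v\ge t/2$. Thus $2q+2\ge t+1$, and the consistent signed measures
$$\mu_B(a)=\tilde{\mathbb E}\big[\mathbf 1\{x_B=a\}\big]$$
are well defined. The key estimate bounds the bad mass in each half of a bag by the mass of that half.

**Lemma 2.** *Let $i\in B$, $b\in\{0,1\}$ and $H=\{a\in\{0,1\}^B\mid a_i=b\}$. Then*
$$\sum_{a\in H\text{ bad}}|\mu_B(a)|\le4\kappa\varepsilon\,\mu_B(H).$$

*Proof.* Write $\mu=\mu_B$ and $k=|B|-1\le t$. For $a\in H$, define
$$\varphi_a(x)=\mathbf 1\{x_i=b\}\;2^{-k}\sum_{S\subseteq B\setminus\{i\},\ |S|\le q-v}\chi_S(a)\chi_S(x).$$
This polynomial has degree at most $q+1-v$. Let $\eta=2^{-k}\sum_{j>q-v}\binom kj\le\varepsilon$. Then $\varphi_a(a)=1-\eta$. By orthogonality of characters, $\sum_{a\in H}\varphi_a(x)^2=1-\eta$ for every $x\in H$. Hence
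$$\sum_{a\in H,\ a\ne x}\varphi_a(x)^2=\eta(1-\eta)\qquad(x\in H). \tag{3}$$

For bad $a\in H$, put $G_a=1$ if $\mu(a)<0$. Otherwise put $G_a=g_\ell/|g_\ell(a)|$, where $g_\ell$ is a constraint inside $B$ that $a$ violates. In both cases $G_a(a)\mu(a)=-|\mu(a)|$, and (1) gives $\tilde{\mathbb E}[G_a\varphi_a^2]\ge0$. Expanding this inequality in terms of $\mu$ yields
$$(1-\eta)^2|\mu(a)|\le\|G_a\|_\infty\sum_{x\in H,\ x\ne a}\varphi_a(x)^2|\mu(x)|. \tag{4}$$

Let $T=\sum_{x\in H}|\mu(x)|$. Sum (4) over those $a$ with $\mu(a)<0$, and use (3). The negative mass in $H$ is then at most $\eta T/(1-\eta)\le T/3$. Hence $T\le\mu(H)+2T/3$, that is, $T\le3\mu(H)$.

Now sum (4) over all bad $a\in H$, using $\|G_a\|_\infty\le\kappa$. The bad mass is at most $\kappa\eta T/(1-\eta)\le4\kappa\varepsilon\mu(H)$. $\square$

In what follows, $h$ is any $[0,1]$-valued function of the variables in one bag $B$. The theorem needs only $h=x_i$; the general case is used in Section 5.1.

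*Part (a).* Adding the bounds for the two halves of a bag shows that Lemma 1 applies with $\beta=4\kappa\varepsilon$. The resulting measure satisfies $\|\mu_B-\lambda_B\|_1\le\Delta<1$. Since $\mu_B$ has total mass one, $\lambda\ne0$. Let $\bar h$ be the mean of $h$ under the normalization of $\lambda$, which is a probability distribution on $F$. Then
$$\big|\tilde{\mathbb E}[h]-\bar h\big|=\Big|\sum_a(\mu_B-\lambda_B)(a)\,\big(h(a)-\bar h\big)\Big|\le\Delta .$$
Taking $h=x_i$ proves (a).

*Part (b).* Let $s=\|y-x^*\|_\infty$. Add the same large point mass at $x_B^*$ to every $\mu_B$, so that no $x^*_B$ is bad. The family remains consistent.

Each remaining bad assignment lies in one of the at most $t+1$ halves $\{a_i\ne x_i^*\}$. Such a half has mass $|y_i-x_i^*|\le s$. By Lemma 2, we may apply Lemma 1 with $\beta=4(t+1)\kappa\varepsilon s$. The added mass contributes nothing to the integral of $h-h(x^*)$, so
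$$\Big|\tilde{\mathbb E}[h]-h(x^*)-\sum_{x\in F}\lambda(x)\big(h(x)-h(x^*)\big)\Big|\le\Delta s. \tag{5}$$

Taking $h=x_i$ for a coordinate that attains $s$ gives $\lambda(F\setminus\{x^*\})\ge(1-\Delta)s\ge s/2$. Choose $\gamma>2\Delta\|c\|_1$ such that $c\cdot(x-x^*)\ge\gamma$ on $F\setminus\{x^*\}$. By (5),
$$c\cdot(y-x^*)\ \ge\ \gamma\,\lambda(F\setminus\{x^*\})-\Delta\|c\|_1s\ \ge\ (\gamma/2-\Delta\|c\|_1)\,s .$$
This is positive unless $y=x^*$.

*Part (c).* For each coordinate $i$ that is not constant on $F$, let
$$D_i=\min_{x\in F,\,x_i=1}c\cdot x-\min_{x\in F,\,x_i=0}c\cdot x .$$
Since $D_i-c_i$ does not depend on $c_i$, the event $|D_i|\le2n\Delta$ has probability at most $4\phi n\Delta$. Suppose that none of these events occurs, and let $x^*$ be optimal. Any other $x\in F$ differs from $x^*$ in some coordinate $i$, and so
$$c\cdot(x-x^*)\ge|D_i|>2n\Delta\ge2\Delta\|c\|_1 .$$
Part (b) now applies. $\square$

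### 4.3 Proof of Theorem 2

We partition a $k$-dimensional cube into classes on which low-degree polynomials cannot concentrate. Each class is then forbidden by its own contradictory chain of implications. We show that a true probability distribution satisfies (1), even though every point in its support violates a clause.

Let $k$ be sufficiently large, and let $w$ be an integer with
$$2\sqrt{k\ln k}\le w\le k/8. \tag{6}$$
Set $e=\lfloor(k-w)/2\rfloor$ and $q=e+3w$. The next three lemmas are proved in Appendices B–D.

**Lemma 3 (Partition).** *There are an integer $R=2^{O(w^2/k)}$ and a partition of $\{0,1\}^k$ into at most $R$ classes such that, for every union $Y$ of at most three classes:*

*(i) $\mathbb E[p^2]\le R\,\mathbb E[p^2\mathbf 1_{x\notin Y}]$ whenever $\deg p\le q+1$;*

*(ii) $\mathbb E[p^2\mathbf 1_Y]\le(3k/w^2)\,\mathbb E[p^2]$ whenever $\deg p\le e$.*

For such a union $Y$ and a point $a\in\{0,1\}^k$, define
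$$\Phi_{a,Y}(p)=\mathbb E\big[(d_a-1)\,p^2\,\mathbf 1_{x\notin Y}\big],\qquad \Psi(p)=\sum_{|S|>e}\hat p(S)^2 .$$

**Lemma 4.** *If $\deg p\le q$, then $\Phi_{a,Y}(p)\ge-4\Psi(p)$. If in addition $a\in Y$, then $\Phi_{a,Y}(p)\ge\Psi(p)/(2k^2R^2)$.*

Next let $J\ge2$ and $M=J^3$. The *chain* is the contradictory system
$$z_1=1,\qquad z_1\le z_2\le\dots\le z_{2M},\qquad z_{2M}=0 .$$
Let $\pi_0$ be the uniform distribution on the $M$ words $z^{(j)}=1^{2j-1}0^{2M-2j+1}$. Let $u_j=z_{2j-1}(1-z_{2j})$, which indicates a violation of $z_{2j-1}\le z_{2j}$. Under $\pi_0$, only these $M$ constraints are ever violated.

**Lemma 5 (Amplifying violations).** *There is a distribution $\pi_1$ on $\{0,1\}^{2M}$ such that, for every $j$ and every $f$ of degree at most two,*
$$\mathbb E_{\pi_1}[u_jf^2]\ge\frac J{56}\,\mathbb E_{\pi_0}[u_jf^2].$$

**The system.** Take $J=2^{12}k^2R^5$. Give each class $X$ its own copy of the chain, and replace each chain variable $z_i^X$ by the parity of a block of $2w-1$ new variables. Write $\xi$ for the vector of all block variables.

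For each constraint of the chain of $X$, and each assignment to its one or two blocks that violates it, form the clause forbidding that assignment. Let $\Gamma_X$ be the set of these clauses. For $C\in\Gamma_X$, let $s_C(\xi)$ be the sum of the literals of $C$. Our system, in the variables $x\in\{0,1\}^k$ and $\xi$, consists of the clauses
$$g_{a,C}=d_a(x)+s_C(\xi)-1\ge0\qquad(X\text{ a class},\ a\in X,\ C\in\Gamma_X).$$

The system is infeasible, because $x$ belongs to some class $X$ and $\xi$ violates some clause of $\Gamma_X$. The bags consisting of $x$ and two consecutive blocks of one chain can be arranged in a path, so the treewidth is at most $k+4w-3$. By (6), the number of variables is at most
$$k+2RJ^3(2w-1)=2^{O(w^2/k)}. \tag{7}$$

**The measure.** Let $\mathcal N$ range over the sets of at most three classes, and let $Y_{\mathcal N}$ be the union of the classes in $\mathcal N$. Define a distribution of $\xi$, with expectation $\mathbb E_{\mathcal N}$, as follows. Draw the chains independently, from $\pi_1$ for the classes in $\mathcal N$ and from $\pi_0$ for the others. Then draw each block uniformly, given its parity.

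Let $\nu_{\mathcal N}$ be the product of this distribution with the measure that gives mass $2^{-k}$ to each $x\notin Y_{\mathcal N}$. Put $\nu=\sum_{\mathcal N}\nu_{\mathcal N}$. This is a nonzero nonnegative measure. Its normalization therefore satisfies (1) at order $q$, provided that
$$\int g_{a,C}\,p^2\,d\nu\ge0\qquad\text{whenever }\deg p\le q. \tag{8}$$

**Verification of (8).** Fix $a\in X$, $C\in\Gamma_X$ and $p$. Let $u(\xi)$ indicate that $C$ is violated, and set
$$H_{\mathcal N}=\mathbb E_{\mathcal N}\big[u\,\Psi(p(\cdot,\xi))\big]\ge0 .$$
We have $g_{a,C}\ge(d_a-1)u$ pointwise. Lemma 4, applied for each fixed $\xi$, gives
$$\int g_{a,C}\,p^2\,d\nu\ \ge\ \frac1{2k^2R^2}\sum_{\mathcal N\ni X}H_{\mathcal N}-4\sum_{\mathcal N\not\ni X}H_{\mathcal N}. \tag{9}$$
The last sum vanishes unless $C$ comes from a constraint $z^X_{2j-1}\le z^X_{2j}$, so assume that it does.

We first express $H_{\mathcal N}$ in terms of the parities. The function $\Psi(p(\cdot,\xi))$ is a sum of squares of polynomials in $\xi$ of degree at most $q-e-1<3w$. Because of the factor $u$, we may substitute the forbidden assignment for the two blocks of $C$.

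In any other block, with parity $z_i$, each character is either $\chi_A$ or $(-1)^{z_i}\chi_A$, where $|A|\le w-1$. Characters of the second kind have degree at least $w$. A polynomial of degree less than $3w$ therefore has the form
$$\sum_A\chi_A(\xi)f_A(z),\qquad \deg f_A\le2,$$
where $A$ meets each remaining block in at most $w-1$ elements.

Given all the parities $z$, these characters $\chi_A$ are orthonormal and independent of $u$. Moreover, the conditional mean of $u$ is a constant multiple of $u_j(z^X)$. Consequently
$$H_{\mathcal N}=\mathbb E_{\mathcal N}\big[u_j(z^X)\,\sigma(z)\big],$$
where $\sigma$ is a sum of squares of polynomials of degree at most two, and $\sigma$ does not depend on $\mathcal N$.

Suppose that $X\notin\mathcal N$ and $|\mathcal N|\le2$. Conditioning on the other chains and applying Lemma 5 gives
$$H_{\mathcal N}\le(56/J)\,H_{\mathcal N\cup\{X\}} . \tag{10}$$

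Suppose instead that $X\notin\mathcal N$ and $|\mathcal N|=3$. Draw one sample from $\pi_0$ for every chain, and a further sample from $\pi_1$ for each chain in $\mathcal N$. For $\mathcal N'\subseteq\mathcal N$, let $z^{\mathcal N'}$ use the $\pi_1$ samples exactly on $\mathcal N'$. A monomial of degree at most two misses one of the three chains. Hence every $f$ of degree at most two satisfies
$$\sum_{\mathcal N'\subseteq\mathcal N}(-1)^{|\mathcal N'|}f(z^{\mathcal N'})=0 .$$
The chain of $X$ is the same in all eight terms, so Cauchy–Schwarz gives
$$H_{\mathcal N}\le7\sum_{\mathcal N'\subsetneq\mathcal N}H_{\mathcal N'} . \tag{11}$$

There are at most $R^3$ triples of classes. Combining (10) and (11), we obtain
$$\sum_{\mathcal N\not\ni X}H_{\mathcal N}\le(1+7R^3)\frac{56}J\sum_{\mathcal N\ni X}H_{\mathcal N}\le\frac1{8k^2R^2}\sum_{\mathcal N\ni X}H_{\mathcal N}.$$
Together with (9), this proves (8). Thus $L_q\neq\emptyset$.

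**Choice of parameters.** Given $t$ and $n$, put
$$w=\big\lfloor\min\{t/12,\ c_1\sqrt{t\ln n}\}\big\rfloor,\qquad k=t+3-4w .$$
Take $c_1$ to be a small absolute constant, and then take $C_0$ and $t_0$ large. Then $2t/3\le k\le t$, condition (6) holds, and the count (7) is at most $n$. We pad with unconstrained variables to reach exactly $n$. The treewidth is at most $t$, and
$$q\ge\frac{k-w-1}2+3w=\frac{t+w}2+1 .$$
The relaxations are nested, so the theorem follows. $\square$

### 4.4 Constraints of bounded arity

When all scopes are small, the coefficients of the constraints do not matter.

**Proposition 1.** *If every scope has size at most $r\ge1$, then Theorem 1 also holds with $v$ replaced by $r$ and $\kappa$ replaced by $1$ in the definition of $\Delta_q$.*

*Proof.* Only Lemma 2 needs attention. We now have $q-r\ge t/2$, and $\varphi_a$ has degree at most $q+1-r$.

Suppose that $a$ violates $g_\ell$, and let $\psi$ indicate agreement with $a$ on the scope of $g_\ell$. Since $v_\ell\le t/2+1$, we have $\deg\psi\le r\le q+1-v_\ell$. Hence $g_\ell(a)\tilde{\mathbb E}[\psi]=\tilde{\mathbb E}[g_\ell\psi^2]\ge0$, which forces $\tilde{\mathbb E}[\psi]=0$.

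Let $x^I$ be a monomial of degree at most $q+1-r$. Both $\psi x^I$ and $\psi(1-x^I)$ equal their own squares, and they sum to $\psi$. Thus $\tilde{\mathbb E}[(\psi x^I)^2]=0$. By Cauchy–Schwarz, $\tilde{\mathbb E}[\psi\varphi_a^2]=\tilde{\mathbb E}[(\psi\varphi_a)^2]=0$. We may therefore take $G_a=-\psi$ in (4). $\square$

## 5 Illustrative examples

### 5.1 0-1 quadratic programs

Let $f$ be an unconstrained quadratic cost whose interaction graph has treewidth $t$. Suppose that its nonconstant coefficients have $\ell_1$-norm at most $W$, and consider minimizing $\tilde{\mathbb E}[f]$.

Each monomial of $f$ lies in a bag and may serve as $h$ in Section 4.2, with $v=\kappa=1$. If $\Delta_q\le1/2$, the value of the relaxation is therefore within $\Delta_qW$ of the optimum. By (5), the relaxation is exact whenever one solution beats all others by more than $2\Delta_qW$.

For example, take the $\sqrt n\times\sqrt n$ grid, whose treewidth is $\sqrt n$. Fix arbitrary couplings in $[-1,1]$, and draw the linear coefficients independently and uniformly from $[-1,1]$. By the argument for part (c), order $\sqrt n/2+O(n^{1/4}\sqrt{\log n})$ is exact with probability at least $1-1/n$. The order supplied by [18] is $\sqrt n+1$.

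### 5.2 The cropped cube

For $0<\rho\le1/2$, consider the infeasible system $d_a(x)\ge\rho$ for all $a\in\{0,1\}^n$. It has $t=n-1$ and $\kappa=(n-\rho)/\rho$.

For $\rho=1/2$, Theorem 1 gives rank at most $n/2+O(\sqrt{n\log n})$, in agreement with [10]. The Sherali-Adams rank of this system is $n$ [13], so Theorem 1 has no analogue for that hierarchy.

The same family, studied in [1, 11], shows why $\kappa$ must appear. Let $\eta=2^{-n}\sum_{j>q}\binom nj$. If $\deg p\le q$, then Cauchy–Schwarz gives $2^{-n}p(a)^2\le(1-\eta)\mathbb E[p^2]$. Hence
$$\mathbb E[(d_a-\rho)p^2]\ge(\eta-\rho)\,\mathbb E[p^2].$$
The uniform distribution therefore satisfies (1) whenever $\rho\le\eta$. The binomial tail must be small compared with $1/\kappa$, up to polynomial factors, before infeasibility is detected.

## 6 Conclusion

Order $t+v$ is the point at which a binomial tail reaches zero. For feasibility, for optimal values with bounded integer data, and for exact solutions under most costs, the tail need only be inverse-polynomial in the number of variables and the size of the data. This happens at order $v+t/2$ plus a square-root term, and Theorem 2 shows that this term is needed for clauses.

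Two questions remain open here. We do not know whether Theorem 2 holds for clauses of bounded length. We also do not know whether, for integer costs of polynomial size with several optimal solutions, the rounding in Remark (b) can be omitted.

## A Proof of Lemma 1

Choose a nonnegative measure $\lambda$ on $F$ of maximum total mass, subject to $\lambda_B(a)\le\max\{\mu_B(a),0\}$ for all $B$ and $a$. The residuals $\rho_B=\mu_B-\lambda_B$ are consistent, and so they have a common total mass $\theta$. They agree with $\mu_B$ on bad assignments and are nonnegative elsewhere.

Call $a$ *open* in $B$ if it is not bad and $\rho_B(a)>0$. No $x\in\{0,1\}^n$ is open in every bag. Indeed, such an $x$ would belong to $F$, and $\lambda(x)$ could be increased.

Root the tree. Let $S_B$ be the intersection of $B$ with its parent, with $S_B=\emptyset$ at the root. Let $N_B$ be the number of bags in the subtree at $B$. Let $D_B$ be the set of assignments to $S_B$ having no extension that is open in every bag of that subtree. We claim that
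$$\rho_B\{a\mid a_{S_B}\in D_B\}\le(2N_B-1)\beta .$$

We argue by induction from the leaves. Bad assignments contribute at most $\beta$. If $a$ is open and $a_{S_B}\in D_B$, then $a_{S_C}\in D_C$ for some child $C$; otherwise the extensions into the subtrees of the children could be combined.

For a fixed child $C$, the open assignments with $a_{S_C}\in D_C$ have mass at most
$$\rho_B\{a\mid a_{S_C}\in D_C\}+\beta=\rho_C\{a\mid a_{S_C}\in D_C\}+\beta\le2N_C\beta .$$
Summing over the children proves the claim.

At the root, the claim gives $\theta\le(2n-1)\beta$. Each $\rho_B$ has negative mass at most $\beta$, so $\|\rho_B\|_1\le\theta+2\beta\le3n\beta$. $\square$

## B Proof of Lemma 3

Identify subsets of $\{1,\dots,k\}$ with vectors in $\mathbb F_2^k$. Put
$$\tau=\lceil2\log_2(k+1)+128w^2/k\rceil,\qquad r=4\tau+2,\qquad R=2^r .$$
By (6), $R=2^{O(w^2/k)}$. We first find a $k\times r$ matrix $G$ over $\mathbb F_2$ with distinct rows and the following property.

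> $(*)$ For every subspace $U\subseteq\mathbb F_2^r$ of codimension two, every coset of $GU$ contains a set of size greater than $q+1$.

Choose $G$ uniformly at random, and fix $U$. The images $T_1,\dots,T_{4\tau}$ of a basis of $U$ are independent and uniform.

Let $A_0=\{S: |S|>k/2+3w\}$. We use the standard bounds $\binom kj\ge2^{kH_2(j/k)}/(k+1)$ and $H_2(1/2+s)\ge1-4s^2$, where $H_2$ is the binary entropy. They show that $A_0$ has density at least
$$2^{-64w^2/k^2\cdot k}/(k+1)\ge(3/2)^{-\tau}.$$
Define two sequences of sets.

- For $1\le i\le2\tau$, let $A_i=A_{i-1}\cup(A_{i-1}+T_i)$.
- Let $B_{2\tau}$ be the set of points at distance more than $7\sqrt k$ from $A_{2\tau}$. For $2\tau<i\le4\tau$, let $B_i=B_{i-1}\cap(B_{i-1}+T_i)$.

Let $D$ be the set that enters step $i$, and let $\alpha$ be its density. Say that the step *fails* if $\alpha\le2^{-32}$ and $D\cap(D+T_i)$ has density greater than $\alpha^{3/2}$. The expected density of this intersection is $\alpha^2$. By Markov's inequality, each step fails with conditional probability at most $2^{-16}$. Hence at least $\tau$ steps fail with probability at most $2^{4\tau}2^{-16\tau}=2^{-12\tau}$.

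Suppose that fewer than $\tau$ steps fail, so that each sequence has at least $\tau$ successful steps. While the density of $A_i$ is at most $2^{-32}$, each successful step multiplies it by at least $3/2$. Thus $A_{2\tau}$ has density greater than $2^{-32}$.

By the bounded differences inequality, the distance to $A_{2\tau}$ deviates from its mean by $3.5\sqrt k$ or more in a given direction with probability at most $\exp(-24.5)<2^{-32}$. The mean is therefore less than $3.5\sqrt k$, and $B_{2\tau}$ has density at most $2^{-32}$. It follows that $B_{4\tau}$ has density at most $2^{-32(3/2)^\tau}<2^{-k}$, so it is empty.

Every coset of $GU$ thus contains a point within distance $7\sqrt k$ of $A_0$. For large $k$, condition (6) shows that this point has size greater than
$$k/2+3w-7\sqrt k\ge q+1 .$$
There are at most $2^{2r}=2^{8\tau+4}$ choices of $U$. Two rows of $G$ coincide with probability at most $k^22^{-r}$. Since $2^{4-4\tau}+k^22^{-r}<1$, a suitable $G$ exists.

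Take the classes to be the nonempty fibers of $x\mapsto G^{\mathsf T}x$. For a subspace $Z\subseteq\mathbb F_2^k$ and a point $a$, let
$$A=\{x\mid\chi_T(x)=\chi_T(a)\text{ for all }T\in Z\}.$$
Then $\mathbf 1_A=|Z|^{-1}\sum_{T\in Z}\chi_T(a)\chi_T$. By Cauchy–Schwarz,
$$\mathbb E[p^2\mathbf 1_A]=\frac1{|Z|}\sum_{D\in\mathbb F_2^k/Z}\Big(\sum_{S\in D}\hat p(S)\chi_S(a)\Big)^2\le\theta\,\mathbb E[p^2], \tag{12}$$
where $\theta$ is the largest fraction of a coset that consists of sets of size at most $\deg p$.

For (i), let the classes have images $b_1,b_2,b_3$, with repetitions allowed. Choose $U$ of codimension two orthogonal to $b_1+b_2$ and $b_1+b_3$. With $Z=GU$, the union $Y$ lies in a single set $A$. By $(*)$, we have $\theta\le1-1/R$, and (12) gives (i).

For (ii), take $Z=G\mathbb F_2^r$, so that $A$ is one class. The rows of $G$ are distinct, so a uniform element $S$ of any coset of $Z$ satisfies $\mathbb E(k-2|S|)^2=k$. If $|S|\le e$, then $k-2|S|\ge w$. Hence $\theta\le k/w^2$, and summing (12) over the classes in $Y$ gives (ii). $\square$

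## C Proof of Lemma 4

Write $p=p_0+p_1$, where $p_0$ is the part of Fourier degree at most $e$. Then $\mathbb E[p_1^2]=\Psi(p)$. By Cauchy–Schwarz, Hoeffding's inequality and (6), every point $x$ satisfies
$$2^{-k}p_0(x)^2\le\exp(-w^2/2k)\,\mathbb E[p_0^2]\le k^{-2}\,\mathbb E[p_0^2].$$
Let $Z=Y\cup\{x\mid d_a(x)\le1\}$. By Lemma 3(ii), for large $k$,
$$\mathbb E[p_0^2\mathbf 1_Z]\le\Big(\frac3{4\ln k}+\frac{k+1}{k^2}\Big)\mathbb E[p_0^2]\le\frac14\,\mathbb E[p^2].$$
Since $(d_a-1)\mathbf 1_{x\notin Y}\ge1-2\cdot\mathbf 1_Z$ and $p^2\le2p_0^2+2p_1^2$, we obtain
$$\Phi_{a,Y}(p)\ge\mathbb E[p^2]-4\,\mathbb E[p_0^2\mathbf 1_Z]-4\Psi(p)\ge-4\Psi(p).$$

Now suppose that $a\in Y$, and write $\Phi=\Phi_{a,Y}(p)$. Outside $Y$ we have $0\le d_a-1\le k$. Lemma 3(i), applied to $(d_a-1)p$, gives
$$\mathbb E[p^2\mathbf 1_{d_a\ne1}]\le\mathbb E[(d_a-1)^2p^2]\le kR\,\Phi .$$
Let $a^i$ be the neighbor of $a$ in direction $i$. Apply Lemma 3(i) to $\mathbf 1\{x_i\ne a_i\}\,p$ and the class containing $a^i$. This gives
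$$2^{-k}p(a^i)^2\le R\,\mathbb E[p^2\mathbf 1_{d_a\ge2}]\le kR^2\Phi .$$
Adding these bounds yields $\Psi(p)\le\mathbb E[p^2]\le2k^2R^2\Phi$. $\square$

## D Proof of Lemma 5

Define random words $W_i$ of length $2J^i$, starting from $W_0=10$. The word $W_i$ consists of $J$ slots, which are filled in one of two ways.

- With probability $1/2$ it *branches*: the slots receive independent copies of $W_{i-1}$.
- Otherwise, one uniformly chosen slot receives a copy of $W_{i-1}$. The earlier slots are filled with ones, and the later slots with zeros.

Let $\pi_1$ be the distribution of $W_3$.

Fix $j$, and let $\{2j-1,2j\}=I_0\subset I_1\subset I_2\subset I_3$ be the nested intervals of the construction. For $T\subseteq\{1,2,3\}$, let $E_T$ be the event that the recursion places a copy of $W_0$ at $I_0$, and branches at $I_i$ exactly for $i\in T$. These events are disjoint, and each implies $u_j=1$. For $T\ne\emptyset$,
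$$\Pr(E_T)=\tfrac18J^{|T|-3}\ge\frac J{8M}.$$

For each $i\in\{1,2,3\}$, independently draw a word on $I_i\setminus I_{i-1}$ consisting of $J-1$ independent copies of $W_{i-1}$. Let $z^T$ be obtained from $z^{(j)}$ by writing these words on $I_i\setminus I_{i-1}$ for $i\in T$. Then $z^T$ has the distribution of $W_3$ conditioned on $E_T$.

A monomial of degree at most two misses one of the three sets $I_i\setminus I_{i-1}$. Hence $\sum_T(-1)^{|T|}f(z^T)=0$, and so $f(z^{(j)})^2\le7\sum_{T\ne\emptyset}f(z^T)^2$. Averaging over the drawn words, we conclude that
$$\mathbb E_{\pi_1}[u_jf^2]\ge\frac J{8M}\sum_{T\ne\emptyset}\mathbb E\big[f(z^T)^2\big]\ge\frac J{56M}\,f(z^{(j)})^2=\frac J{56}\,\mathbb E_{\pi_0}[u_jf^2].\qquad\square$$
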